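# Mixed Vertex-Edge Processes on the Torus: Optimal Convergence Rate and Performance-Complexity Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*** – A mixed vertex-edge process is a random walk that does not backtrack inside clusters and is memoryless and reversible at their gateway nodes. For an $n\times n$ torus with $s^2$ square clusters, Zhang and Dai stated a mixing time of $O(s^{1/2}n^{3/2})$. We determine the best mixing time for $s\ge2$ when the stationary position is uniform and the transition probabilities, including holding probabilities, can be designed. It is $\Theta(ns)$ for square clusters, and $\Theta(n+s^2)$ over all connected clusters of equal size. If each cluster may have at most $b\ge4n/s$ gateways, it is $\Theta(n+s^2+n^2/b)$. We also show that a change of transition rule is necessary: a constant turning probability requires order $n^2$ steps under every clustering.

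## I. INTRODUCTION

The speed of a linear distributed algorithm is often governed by the mixing time of a Markov chain. Mean field updates lead to *vertex processes*, which move between nodes without memory. Belief propagation (BP) leads to *edge processes*, which move between directed edges without backtracking [2]. Structured variational methods use BP within clusters and mean field updates between them. Zhang and Dai [1] model this by a *mixed* process. Their main theorem states a mixing time of $O(s^{1/2}n^{3/2})$ on an $n\times n$ torus cut into $s^2$ squares.

Without clusters, much is known. Diaconis, Holmes and Neal [3] showed that a one-dimensional walk that rarely changes direction mixes in linear time. The idea was extended to general graphs in [4] and to grid networks in [5]. Eberle and Lörler [6] study the relaxation time of such walks on tori. In contrast, Fitzner and van der Hofstad [7] showed that the ordinary non-backtracking walk on the lattice is diffusive. The fast chains remember their direction over distances of order $n$, whereas a mixed process loses its memory at every gateway. To our knowledge, the cost of this loss has not been determined.

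In this paper we determine it up to absolute constants, for the model of Section II.

| Process | Mixing time | At $s=\sqrt n$ |
|---|---|---|
| Bound stated in [1] | $O(s^{1/2}n^{3/2})$ | $n^{7/4}$ |
| Lazy BP rule, any clustering | $\Theta(n^2)$ | $n^2$ |
| Best rule, square clusters | $\Theta(ns)$ | $n^{3/2}$ |
| Best rule, best equal connected clusters | $\Theta(n+s^2)$ | $n$ |

The second row corrects [1]. The last two rows improve on its stated bound whenever $s=o(n)$. In particular, a network can be split into order $n$ clusters and still mix in time proportional to its diameter.

The upper bound borrows the classical principle of the counter-current heat exchanger. Two opposite streams run along a long common boundary of two clusters. Every single crossing is reversible, yet the walk is handed from one stream to the other with probability close to one. On the scale of clusters this reproduces the walk of [3]. The lower bound combines the forward-backward martingale method [8][9] with an embedding theorem for graphs on surfaces [10][11].

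Section II sets up the model and treats the rule of [1]. Section III constructs the fast processes. Section IV proves their optimality and discusses message complexity. Section V concludes.

## II. MIXED PROCESSES AND PROBLEM FORMULATION

### A. Mixed Vertex-Edge Processes

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Let $n=s\ell\ge3$, with $s$ and $\ell$ positive integers. A *clustering* is a partition of the torus $\mathbb Z_n^2$ into $s^2$ connected sets of $\ell^2$ nodes. An edge between different clusters is a *cut edge*, and its endpoints are *gateways*. All other nodes are *interior*.

The mixed process is described in [1] without a transition matrix, so we fix a definition. The state space $\Omega$ consists of the gateways and of the directed edges $(u,v)$ with $v$ interior. The *position* of the state $v$ or $(u,v)$ is $v$. A *step* from $v$ to a neighbor $w$ produces the state $w$ if $w$ is a gateway, and $(v,w)$ otherwise. Let $\pi$ give mass $1/n^2$ to each gateway and $1/(4n^2)$ to each edge state, so that the position is uniform.

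A *mixed process* is an irreducible Markov chain $P$ on $\Omega$ with three properties.

- **(M1)** Each transition holds the current state or takes a step. From $(u,v)$ there is no step to $u$.
- **(M2)** The distribution $\pi$ is stationary.
- **(M3)** Under $\pi$, each edge incident to a gateway is crossed with equal probability in its two directions.

In particular, $P(u,v)=P(v,u)$ on cut edges. The mixing time is

$$t_{\rm mix}=\min\{t:\ \max_z\|P^t(z,\cdot)-\pi\|_{\rm TV}\le1/4\}.$$

After $k\,t_{\rm mix}$ steps the distance is at most $2^{-k}$ [12].

Let $T^*(n,s,b)$ be the infimum of $t_{\rm mix}$ over all clusterings with at most $b$ gateways per cluster and all mixed processes on them. We take $b\ge4\ell$, so square clusters are always admissible.

### B. Constant Turning Probability

For $0<p\le1/3$, let $B_p$ be the rule of [1] in this model. From an edge state it turns left or right with probability $p$ each, and otherwise goes straight. From a gateway it steps to a uniform neighbor. Under $\pi$ each directed edge is crossed with probability $1/(4n^2)$, so (M1)–(M3) hold. Write $B=B_{1/3}$ for the BP rule.

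A non-backtracking lattice path can take any heading at any nearby node after a bounded detour. This gives the following fact.

**(F)** If two states have positions at distance $r$, then $B$ can pass from one to the other in at most $C(r+1)$ transitions, each of probability at least $1/4$.

**Proposition 1:** For every clustering, including $s=1$, both $B_p$ and $(I+B_p)/2$ have $t_{\rm mix}\ge pn^2/1024$. The chain $(I+B)/2$ has $t_{\rm mix}\le Cn^2$.

*Proof:* Run $B_p$ in stationarity. Let $Z_k$ be the position and $V_k$ the unit vector of the step from $Z_{k-1}$ to $Z_k$. Put $\lambda_k=1-2p$ if $Z_k$ is interior, and $\lambda_k=0$ otherwise. The chain $(Z_k,V_k)$ has uniform stationary law, and at each node the transition matrix between directions is symmetric. Hence

$$E[V_{k+1}\mid (Z_j)_{j\le k}]=\lambda_kV_k,\qquad E[V_k\mid (Z_j)_{j\ge k}]=\lambda_kV_{k+1}.$$

It follows that

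$$\xi_k=\frac{V_{k+1}-\lambda_kV_k}{1-\lambda_k},\qquad \eta_k=\frac{V_k-\lambda_kV_{k+1}}{1-\lambda_k}$$

are forward and backward martingale differences, respectively. Each has second moment $E[(1+\lambda_k)/(1-\lambda_k)]\le1/p$. Since $\xi_k+\eta_k=V_k+V_{k+1}$,

$$2\sum_{k=1}^tV_k=V_1+V_t+\sum_{k=1}^{t-1}(\xi_k+\eta_k).$$

By orthogonality, $E|\sum_{k=1}^tV_k|^2\le(1+\sqrt{t/p})^2\le4t/p$. The same bound holds for the lazy chain, by conditioning on its number of moves.

At least half the nodes are at Euclidean distance $n/8$ or more from a given node. At $t=t_{\rm mix}$, the mean squared displacement is therefore at least $n^2/256$. This proves the lower bound.

For the upper bound we use [13, Theorem 1]. It gives, for an irreducible finite chain with holding probabilities at least $1/2$,

$$t_{\rm mix}\le2+\int_{4\pi_{\min}}^{8}\frac{4\,du}{u\,\Phi(u)^2}.\tag{1}$$

Here $\Phi(u)$ is the minimum, over nonempty $S$ with $\pi(S)\le\min(u,1/2)$, of the stationary flow out of $S$ divided by $\pi(S)$.

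Fix $S$ with $0<\pi(S)\le1/2$, and put $m=n^2\pi(S)\ge1/4$. Either at least $m/2$ nodes carry states of both $S$ and $S^c$, or between $m/2$ and $n^2/2$ nodes carry only states of $S$. In the second case apply the edge-isoperimetric inequality of the torus. In both cases there are at least $c\sqrt m$ pairs in $S\times S^c$ with equal or adjacent positions.

By (F), each pair is joined by a path of bounded length. This path contains a transition out of $S$, and each transition serves boundedly many pairs. The flow out of $S$ is thus at least $c\sqrt m/n^2$. So $\Phi(u)\ge c/(n\sqrt u)$, and (1) gives $Cn^2$. $\square$

With $s=1$ and $p=q/n$, Proposition 1 contradicts the bound $O(\sqrt q\,n)$ of [1, Theorem 1] as $q\to\infty$. This case does not depend on how gateways are modeled. With $p$ constant, the proposition excludes $O(s^{1/2}n^{3/2})$ for all $s=o(n)$.

## III. CONVERGENCE RATE ON COMB-SHAPED CLUSTERS

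Our process mostly follows a reducible chain $Q$ that transports the walk quickly, and occasionally takes a step of $B$. We first give a mixing criterion for such combinations.

### A. A Switching Lemma

Let $Q$ preserve $\pi$. Since $\pi>0$, the space $\Omega$ splits into closed irreducible classes of $Q$, which we call *tracks*. Let $\Pi(z,\cdot)$ be $\pi$ conditioned on the track of $z$. Call $z$ *idle* if $Q(z,z)=1$.

**Lemma 1:** Let $T\ge1$, $k\in\mathbb N$ and $0<\delta\le1$. Suppose that:

1. each track has a root whose expected hitting time under $Q$ is at most $T$ from every state of the track;
2. some probability measure $\nu$ on the idle states satisfies $\sum_{j=1}^k(\Pi B)^j(z,\cdot)\ge\delta\nu$ for all $z$.

Put $\tau=\lceil16k^2T/\delta\rceil$. Then

$$P=(1-1/\tau)Q+(1/\tau)B\tag{2}$$

has mixing time at most $T$ times a constant depending only on $k$ and $\delta$.

*Proof:* Let $A=\tau^{-1}\sum_{a=0}^{\tau-1}Q^a$, and let $\|\cdot\|$ denote the largest $\ell^1$ norm of a row. If $\sigma$ is the hitting time of the root, the empirical distributions over $[0,\tau)$ and $[\sigma,\sigma+\tau)$ differ by at most $2\sigma/\tau$ in $\ell^1$. So each row of $A$ is within $2T/\tau$ of the row of its root. The same holds for $\Pi$, since $\Pi A=\Pi$. Thus $\|A-\Pi\|\le4T/\tau$, and telescoping gives

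$$\Big\|\sum_{j=1}^k(AB)^j-\sum_{j=1}^k(\Pi B)^j\Big\|\le4k^2T/\tau\le\delta/4.\tag{3}$$

Let $D$ be the diagonal indicator matrix of the idle states, and put $G=\sum_{j=1}^k(AB)^jD$. By (3), each row of $G$ falls short of $\delta\nu$ by total mass at most $\delta/4$. Any two rows of $G$ therefore share mass at least $\delta/2$.

Expand $P^{k\tau}$ into words in $Q$ and $B$. Keep only the words $Q^{a_1}B\cdots Q^{a_j}BQ^r$ with $1\le j\le k$ and all $a_i<\tau$. Every such choice of the $a_i$ occurs, with a unique $r\ge0$. Its coefficient is at least $\tau^{-j}(1-1/\tau)^{k\tau}\ge\tau^{-j}4^{-k}$. Also $Q^r\ge D$ entrywise. Hence $P^{k\tau}\ge4^{-k}G$, so $P^{k\tau}$ contracts total variation distance by the factor $1-4^{-k}\delta/2$. $\square$

### B. The Construction

Assume $s\ge2$ and $\ell\ge100$. Fix an integer *tooth length* $h$ with $0\le h\le\min(s,\ell/20)$. Put

$$L=\max(1,h-1),\qquad Y=\{h+6,\,h+14,\,h+22,\dots\}\cap[0,\ell-9].$$

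Then $h+1\le\ell/10\le|Y|\le\ell/8$. Every object below is repeated under all translations by multiples of $\ell$ in each coordinate. *Transposing* means exchanging the two coordinates.

**Clusters.** Let $N$ be the set of nodes in $\bigcup_{y\in Y}[0,h-1]\times[y,y+3]$, and let $N'$ be its transpose. Define the *comb*

$$\Gamma=\big([0,\ell-1]^2\setminus(N\cup N')\big)\cup\big(N+(\ell,0)\big)\cup\big(N'+(0,\ell)\big).$$

It is connected and has $\ell^2$ nodes, and its translates form a clustering. For $h=0$ it is a square. Each of its $2|Y|$ teeth and $2|Y|$ notches adds $2h$ cut edges. The number of cut edges leaving $\Gamma$ is therefore

$$4\ell+8h|Y|\le(4+h)\ell.\tag{4}$$

**Loops.** For $y\in Y$, the *horizontal loop* $\Lambda_y$ is the directed cycle with successive corners

$$\begin{gathered}(1,y+5),\ (h+1,y+5),\ (h+1,y+1),\ (\ell+h-2,y+1),\\ (\ell+h-2,y+2),\ (h+2,y+2),\ (h+2,y+6),\ (1,y+6).\end{gathered}$$

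Its length is $2\ell+2h+4\le3\ell$.

**Exchangers.** Join the *western* loop $\Lambda_y-(\ell,0)$ to the *eastern* loop $\Lambda_y$ by $L$ paths called *rungs*. Rung 1 is

$$(h-2,y+1),\ (h-1,y+1),\ (h,y+1),\ (h+1,y+1).$$

For $2\le i\le L$, rung $i$ is the vertical path from $(h-i,y+2)$ to $(h-i,y+5)$. These rungs form an *exchanger*. The western loop meets them in the order $1,\dots,L$, and the eastern loop in the order $L,\dots,1$ (Fig. 1). *Vertical* loops and their exchangers are the transposes of the horizontal ones.

```
row y+5      o → o → o → o →    eastern loop
             |   |   |   |
row y+4      g   g   g   g
           - | - | - | - | -    cluster boundary
row y+3      g   g   g   g
             |   |   |   |
row y+2    ← o ← o ← o ← o      western loop
```
Fig. 1 Rungs Along One Side of a Tooth (g: gateway)

**Feeders.** One more cycle serves the corner of the cell that the loops miss. Let $Y'$ consist of the $h+1$ smallest elements of $Y$. The *feeder* is the counterclockwise boundary of the union of these plane rectangles:

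- the spine $[h+3,h+4]\times[1,\max Y'+4]$;
- the left bars $[1,h+3]\times[j,j+1]$, for odd $j$ with $1\le j\le h+1$;
- the right bars $[h+4,\ell-2]\times[y+3,y+4]$, for $y\in Y'$.

It is a simple cycle of length at most $6(h+1)\ell\le9n$.

**Lemma 2:** Loops and feeders contain only interior nodes, and no two of them share an edge. The rungs are node-disjoint. The two middle nodes of a rung are gateways whose only cut edge joins them. For $x,y\in Y$, the edge between $(x,y+1)$ and $(x,y)$ has interior endpoints and lies on no loop, feeder or rung.

*Proof:* For $y\in Y$, the comb occupies columns $h,\dots,\ell+h-1$ in rows $y,\dots,y+3$. It occupies columns $0,\dots,\ell-1$ in rows $y+4,\dots,y+7$. This shows that loop nodes are interior, and proves the claim about the middle nodes of rungs. The comb also contains $[0,h+5]^2\cup[h,\ell-1]^2$. This set contains the feeder, the nodes $(x,y)$ and $(x,y+1)$, and all their neighbors.

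Now work modulo $\ell$. Horizontal loops have their horizontal edges in rows $Y+\{1,2,5,6\}$ and their vertical edges in columns $J=\{1,h-2,h+1,h+2\}$. The set $J$ misses $Y+\{0,\dots,6\}\subset[h+6,\ell-3]$. So horizontal and vertical loops share no edge. Two horizontal loops lie in different clusters or in different rows, and similarly for vertical loops.

No loop has a vertical edge in columns $h+3,h+4$, or a horizontal edge in rows $Y+\{3,4\}$. No loop meets $[1,h+4]\times[1,h+2]$. This accounts for all feeder edges except the tips of the right bars, which join rows $y+3$ and $y+4$ in column $\ell-2$. A vertical loop edge in that column can only join rows $y+1$ and $y+2$.

Rungs of horizontal loops are visibly disjoint from one another and lie in columns $-2,\dots,h+1$. Rungs of vertical loops lie in columns $h+7,\dots,\ell-3$. Finally, no loop or feeder has a vertical edge in a column of $Y$, and every rung edge touches a gateway. $\square$

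**The chain $Q$.** By Lemma 2, the following rules are unambiguous.

- A gateway steps along each incident cut edge or rung edge with probability $1/4$, and otherwise holds.
- A loop edge whose head is an end of a rung of that loop steps into the rung. Every other loop edge continues along its loop.
- An edge state leading out of a rung onto a loop continues along that loop.
- A feeder edge continues along its feeder.
- All other edge states hold.

Here loop and feeder edges carry the orientation of their cycle.

Property (M1) is immediate. Under $\pi$, a flow of $1/(4n^2)$ crosses each loop or feeder edge forwards, and each cut edge or rung edge in both directions. No other edge is crossed. Inflow equals outflow at every state, so $Q$ satisfies (M2) and (M3).

A *horizontal line* is the set of states on $s$ horizontally consecutive translates of one loop $\Lambda_y$ and on the rungs between them. *Vertical lines* are defined by transposition. There are $s|Y|\ge n/10$ lines of each kind, and each is closed under $Q$.

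Gateways outside rungs split into components under cut edges, which we call *pockets*. Only convex corners of clusters have two cut edges. Inspecting the corners of a cell and of a tooth shows that a pocket has at most four nodes.

### C. Convergence Analysis

We use the gambler's ruin formulas for a persistent walk on two scales.

**Lemma 3:** Let $0<r<1$. Let $V_k\in\{-1,1\}$ change sign independently with probability $r$ at each step, and let $X_{k+1}=X_k+V_{k+1}$. For integers $a<X_0<a'$, put

$$\beta=\frac1{2r}-1,\qquad u=X_0-a+\beta(1+V_0),\qquad u'=a'-X_0+\beta(1-V_0).$$

Then $X$ reaches $a'$ before $a$ with probability $u/(u+u')$. The expected time to reach $\{a,a'\}$ is $uu'r/(1-r)$.

*Proof:* The process $M_k=X_k+\beta V_k$ has increments $(V_{k+1}-(1-2r)V_k)/(2r)$. They have conditional mean $0$ and conditional variance $(1-r)/r$. At exit, $M_k-M_0$ equals $-u$ or $u'$. Apply optional stopping to $M_k$ and to $(M_k-M_0)^2-k(1-r)/r$. $\square$

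**Lemma 4:** Each line is a track. It has a root whose expected hitting time from any state of the line is at most $Cns/L$.

*Proof:* Consider a horizontal line.

*One rung.* A walk entering a rung stays at its gateways for 4 steps on average. The probability $\alpha$ of leaving by the far end satisfies $\alpha=\frac12(\frac12+\frac12\alpha)$, so $\alpha=1/3$. Consecutive rungs of an exchanger are at most 7 loop edges apart. Each rung visit thus costs at most 12 steps on average within the exchanger.

*One exchanger.* Record the index of each rung entered, with sign $+$ if it is entered from the western loop and $-$ otherwise. This is the walk of Lemma 3 with $r=1/3$, $\beta=1/2$, $a=0$ and $a'=L+1$.

A walk arriving from the west starts at $(1,+)$, so $u=2$ and $u'=L$. It makes $L$ rung visits on average. It leaves on the western loop, which carries it back west, with probability

$$\rho=\frac2{L+2}.\tag{5}$$

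Otherwise it leaves on the eastern loop and proceeds to the next exchanger to the east. Arrivals from the east are symmetric.

Call the journey between successive arrivals at exchangers a *passage*. Given the past, a passage has expected duration at most $12L+3\ell\le4\ell$. For any start inside an exchanger we have $u+u'=L+2$. So from an arbitrary state of the line, the first arrival takes expected time $O(L^2+\ell)$.

*The whole line.* Number the exchangers from west to east, and lift the index from $\mathbb Z_s$ to $\mathbb Z$. By (5), the successive indices and directions of arrival form the walk of Lemma 3 with $r=\rho$. Here

$$\beta=(L-2)/4\in[-1/4,\,s/4],\qquad r/(1-r)=2/L.$$

Let the root be the loop edge on which the walk arrives at exchanger $0$ from the west. Choose the lift with $0\le X_0<s$, and take $a=-s$ and $a'=2s$. Then $u\ge s-1/2$ and $u+u'\le4s$. The walk exits after at most $8s^2/L$ passages on average. With probability at least $1/8$ it exits at $2s$, and is then at the root.

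Repeating after each failure, we need at most $64s^2/L$ passages on average. The expected hitting time is therefore at most $256ns/L+O(L^2+\ell)$. Since $L\le\min(s,\ell)$, we have $L^2\le n\le ns/L$, and the bound follows. The line is closed and all its states lead to the root, so it is a single track. $\square$

The tracks of $Q$ are thus the lines, feeders, pockets and idle states. It remains to connect them.

**Lemma 5:** The chain $Q$ satisfies condition 2 of Lemma 1 with absolute constants $k$ and $\delta$.

*Proof:* Put $R=\Pi B$.

*Reaching a line.* Every node is within bounded distance of a line or a feeder. To see this, reduce its coordinates modulo $\ell$. If the second coordinate is at least $h+6$, the node is near a horizontal line. If the first is at least $h+6$, it is near a vertical line. Otherwise it is near a left bar.

By (F), from any state there is a $B$-path of bounded length to a line or feeder. Stop it on first arrival. Its earlier states $z$ are idle or in pockets, so $\Pi(z,z)\ge1/4$. The path therefore has probability at least $c$ under $R$.

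A feeder arrives horizontally at every node $(x+1,y+3)$ with $x\in Y$ and $y\in Y'$. There are at least $(h+1)\ell/10$ such nodes, out of at most $6(h+1)\ell$ on the feeder. At each, $B$ turns north onto a vertical loop with probability $1/3$. So $R$ moves from a feeder to a line with probability at least $1/180$.

Hence, for each $z$, there is $j\le C$ such that $R^j(z,\cdot)$ gives the lines mass at least $c$.

*Changing lines.* A rung contributes two gateways and two edge states. A line therefore has $\pi$-mass at most $s(3\ell+10L)/(4n^2)\le1/n$. Each of its edge states has conditional mass at least $1/(4n)$.

Any horizontal line and any vertical line cross at a translate of a node $(x+1,y+1)$ with $x,y\in Y$. One heads east there and the other north. So $R$ moves from either line to the other with probability at least $1/(12n)$. There are at least $n/10$ vertical lines. From any line, either $R$ or $R^2$ therefore gives every horizontal line mass at least $1/(1440n)$.

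*Becoming idle.* Let $\mu_H$ be the common row of $R$ on a horizontal line $H$, restricted to idle states. The line $H$ arrives horizontally at $s|Y|\ge n/10$ translates of nodes $(x,y+1)$ with $x,y\in Y$. By Lemma 2, a turn south at any of them leads to an idle state. Thus $\mu_H$ has mass at least $1/120$.

Combining the three steps, for an absolute $k$ and every $z$,

$$\sum_{j=1}^kR^j(z,\cdot)\ge\frac cn\sum_H\mu_H.$$

The right side does not depend on $z$, is supported on idle states, and has mass at least $c/1200$. $\square$

**Theorem 1:** Let $n=s\ell$ with $s\ge2$ and $\ell\ge100$, and let $h$ be an integer with $0\le h\le\min(s,\ell/20)$. The comb clustering with tooth length $h$ carries a mixed process with

$$t_{\rm mix}\le\frac{Cns}{h+1}.$$

In this process $P(u,v)=1/4$ on every cut edge, as for the simple random walk.

*Proof:* Condition 1 of Lemma 1 holds with $T=Cns/L$. For lines this is Lemma 4. Feeders are deterministic cycles of length at most $9n\le9ns/L$, and pockets have bounded hitting times. Condition 2 is Lemma 5. Since $L\ge(h+1)/3$, the chain (2) has the stated mixing time.

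This chain inherits (M1)–(M3) and its cut-edge probabilities from $Q$ and $B$. It is irreducible because $B$ is. $\square$

## IV. PERFORMANCE-COMPLEXITY ANALYSIS

We now show that no other clustering or rule does better. The key observation is that a mixed process and its time reversal act identically on functions that are constant on clusters.

**Lemma 6:** Let $(X_k)$ be a stationary mixed process with finite mixing time. Let $F:\Omega\to\mathbb R$ depend only on the cluster of the position, and put $\mathcal E=E(F(X_1)-F(X_0))^2$. Then

$$\operatorname{Var}_\pi F\le16\,t_{\rm mix}\,\mathcal E.$$

*Proof:* Let $P^*$ be the time reversal of $P$. Only transitions along cut edges change $F$, and on these $P^*=P$ by (M3). Hence $g:=PF-F=P^*F-F$.

Put $\Delta_k=F(X_{k+1})-F(X_k)$. Then $\xi_k=\Delta_k-g(X_k)$ are forward martingale differences, and $\eta_k=-\Delta_k-g(X_{k+1})$ are backward martingale differences. Each of $\xi_k$, $\eta_k$ and $g(X_k)$ has second moment at most $\mathcal E$. As in [8][9],

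$$2\big(F(X_t)-F(X_0)\big)=\sum_{k=0}^{t-1}\xi_k-\sum_{k=0}^{t-1}\eta_k+g(X_0)-g(X_t).$$

For $t\ge1$, orthogonality and the triangle inequality give

$$E\big(F(X_t)-F(X_0)\big)^2\le(\sqrt t+1)^2\mathcal E\le4t\mathcal E.\tag{6}$$

Take $t=4t_{\rm mix}$. The operator $P^t-E_\pi$ has norm at most $1/8$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By Riesz–Thorin interpolation, its norm on $L^2(\pi)$ is at most $1/2$. So the covariance of $F(X_0)$ and $F(X_t)$ is at most $\frac12\operatorname{Var}_\pi F$. The left side of (6) is then at least $\operatorname{Var}_\pi F$. $\square$

A test function is supplied by the genus-at-most-one case of a theorem of Spalding-Jamieson [11, Theorem 1.5], which builds on Biswal, Lee and Rao [10].

**Lemma 7 ([11]):** There is an absolute constant $K$ with the following property. Every graph with $M\ge2$ vertices that embeds in the torus admits real vertex functions $f\not\equiv0$ and $\omega\ge0$ such that

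$$\sum_if(i)=0,\qquad\sum_i\omega(i)\le\frac KM\sum_if(i)^2,$$

and $(f(i)-f(j))^2\le\omega(i)+\omega(j)$ on every edge $ij$.

We can now state the main result.

**Theorem 2:** Let $n=s\ell\ge3$, $s\ge2$ and $b\ge4\ell$. For $s^2$ connected clusters of equal size, each with at most $b$ gateways, the optimal mixing time of a mixed process satisfies

$$c\Big(n+s^2+\frac{n^2}b\Big)\le T^*(n,s,b)\le C\Big(n+s^2+\frac{n^2}b\Big).\tag{7}$$

With no limit on the number of gateways, the optimum is $\Theta(n+s^2)$. On square clusters it is $\Theta(ns)$.

*Proof:* For the lower bound, fix an admissible clustering and a mixed process with finite mixing time. Contract each cluster to a vertex. The clusters are connected, so the resulting graph embeds in the torus.

Take $f$ and $\omega$ from Lemma 7. Write $[u]$ for the cluster of a node $u$, and let $F$ equal $f([u])$ on states with position $u$. The clusters have equal mass, so $\sum_i\omega(i)\le K\operatorname{Var}_\pi F$, and this variance is positive.

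Each cluster has at most $b'=\min(b,\ell^2)$ gateways. Summing over directed cut edges and using $P(u,v)=P(v,u)$,

$$\mathcal E\le\frac1{n^2}\sum_{(u,v)}P(u,v)\big(\omega([u])+\omega([v])\big)\le\frac{2b'}{n^2}\sum_i\omega(i)\le\frac{2Kb'}{n^2}\operatorname{Var}_\pi F.$$

Lemma 6 now gives

$$t_{\rm mix}\ge\frac{n^2}{32Kb'}=\frac1{32K}\max\Big(\frac{n^2}b,\ s^2\Big).$$

In $t\ge1$ steps the walk can reach at most $9t^2$ nodes, while mixing requires at least $3n^2/4$. So $t_{\rm mix}\ge n/4$ as well. This proves the lower bound in (7).

For the upper bound with $\ell<100$, use square clusters and $(I+B)/2$. Proposition 1 gives $O(n^2)=O(s^2)$. For $\ell\ge100$, apply Theorem 1 with

$$h=\min\big(\lfloor b/\ell\rfloor-4,\ s,\ \lfloor\ell/20\rfloor\big).$$

By (4), each cluster has at most $b$ gateways. Also $h+1\ge\min(b/(5\ell),\,s,\,\ell/20)$, so

$$\frac{ns}{h+1}\le\frac{5n^2}b+n+20s^2.$$

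This proves (7). Taking $b=4\ell^2$ removes the gateway limit. For $b=4\ell$, the bound (7) has order $ns$ and the construction uses squares, which proves the last claim. $\square$

The lower bound uses only nearest-neighbor moves, a uniform stationary position, one state per gateway, and symmetry on cut edges. It therefore remains valid if interior nodes have any finite amount of memory and may backtrack.

To compare costs, we count messages as in [1]: two numbers per directed edge inside a cluster, and one per directed cut edge. By (4), the comb clustering costs

$$8n^2-4ns-8h|Y|s^2\tag{8}$$

per iteration. For $h=0$ this is the count in [1]. At a fixed cluster size, longer teeth lower both (8) and the bound of Theorem 1.

The dependence on cluster size has a threshold. When there is no gateway limit, the optimal mixing time is proportional to the number of clusters until each cluster has order $n$ nodes. Larger clusters gain at most a constant factor.

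## V. CONCLUSIONS

For $s^2\ge4$ equal connected clusters on the $n\times n$ torus, each with at most $b\ge4n/s$ gateways, the fastest mixed vertex-edge process mixes in time $\Theta(n+s^2+n^2/b)$. Square clusters give $\Theta(ns)$, and the best shapes give $\Theta(n+s^2)$.

The upper bounds apply when the weights can be designed, as in distributed averaging. They make no claim about inference iterations whose weights are dictated by a given Gaussian model. The constants in the proofs are large and have not been optimized.
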